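# Exponential Worst-Case Time of the Gradient Flow for Eigenvalue Problems with Seven Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

The smallest generalized eigenvalue can be computed from a gradient flow written as differential-algebraic equations with one multiplier. This paper studies the same continuous flow for an $n\times p$ unknown and a fixed number $m$ of quadratic constraints, assuming a bounded feasible set and independent constraint gradients. First, a problem with seven constraints is constructed that is well scaled and, for every $p\ge2$, has only global local minimizers. From a projected Gaussian start, with probability tending to one, its flow has error at least one until time $\exp(n^{1/4})$. Second, for fixed $m$, the length of every trajectory is bounded by a polynomial in $n$ times the radius of the feasible set. Third, this gives an exponential upper bound on the time for polynomially scaled problems and well-conditioned starts of full row rank. For such problems and starts, the worst-case time is therefore $\exp(n^{\Theta(1)})$ for each fixed $m\ge7$.

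## 1. Introduction

Luo, Lin, and Wu [1], building on [2], approach the smallest eigenvalue of a pencil $(A,B)$ through the gradient flow of $x^TAx$ on the ellipsoid $x^TBx=1$, written as differential-algebraic equations (DAEs). The justification is that every local minimizer is global and almost every trajectory reaches one [2, 3]. The absence of spurious minimizers persists under several quadratic constraints if $x$ is replaced by a matrix with enough columns. This is the Burer–Monteiro formulation of semidefinite programming [4, 5]. We ask whether the flow is also efficient when, as in the eigenvalue problem, there are only a few multipliers.

When the data matrices commute, the flow is a mirror flow and its error is $O(1/t)$ [6, 7]. That structure is lost for noncommuting data [8, 9]. Recent work treats local growth and local rates [10, 11], and the polynomial bound of [12] concerns a second-order method on randomly perturbed data. For a special case of the flow, even convergence to the optimum is left as a conjecture in [13]. The closest lower bound that we know is due to Du et al. [14]. They glue quadratic pieces with splines so that gradient descent visits a long chain of saddle points.

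This article proves that, for polynomially scaled problems with a fixed number $m\ge7$ of constraints, the worst-case time of the continuous flow from the projected identity matrix is exponential in a power of $n$ (Corollary 10).

The lower bound (Theorem 7) also holds for projected Gaussian starts with any $p\ge2$. It uses a single curve of strict saddle points. Every point of the curve is unstable, but oscillation along the curve makes it attracting, in the spirit of Kapitza's pendulum [15]. The oscillation comes from a log-periodic sum of decaying exponentials, a phenomenon known to Hardy [16].

The upper bound (Theorem 9) rests on a polynomial bound for the length of trajectories (Theorem 8). We use the valley-curve argument of D'Acunto and Kurdyka [17], whose general bound is exponential in the dimension, together with Barvinok's principle that few quadratic forms have polynomial complexity [18]. Length bounds for other classes of functions are given in [19].

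Below, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the Euclidean or trace inner product.

## 2. Continuous Dynamical Model

Let $A,B_1,\dots,B_m$ be real symmetric matrices of order $n\ge2$. Consider

$$
\min_{X\in\mathbb R^{n\times p}} f(X)=\langle A,XX^T\rangle\quad\text{s.t.}\quad \langle B_i,XX^T\rangle=c_i,\quad i=1,\dots,m, \tag{1}
$$

and the DAEs

$$
\dot X=-GX,\qquad G=A-\sum_i\lambda_iB_i,\qquad \langle B_i,XX^T\rangle=c_i. \tag{2}
$$

For $m=p=1$, these are equations (5)-(6) of [1].

Put $\mathcal P=\{P\succeq0:\langle B_i,P\rangle=c_i\text{ for all }i\}$ and $f^*=\min_{\mathcal P}\langle A,P\rangle$. We call (1) *regular* if $\mathcal P$ is nonempty and bounded and the matrices $B_iX$ are linearly independent whenever $XX^T\in\mathcal P$. A regular problem is *$R$-scaled*, where $R\ge2$, if $\|A\|,\|B_i\|\le1$ and

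$$
\|X\|_F\le R,\qquad \Big\|\sum_i\theta_iB_iX\Big\|_F\ge\frac{\|\theta\|}{R}\qquad(XX^T\in\mathcal P,\ \theta\in\mathbb R^m).
$$

For a regular problem, differentiation of the constraints determines the multipliers:

$$
\sum_j\langle B_iX,B_jX\rangle\lambda_j=\langle B_iX,AX\rangle. \tag{3}
$$

Thus (2) is a smooth flow on a compact manifold. Along it,

$$
\frac{df}{dt}=-2\|GX\|_F^2,\qquad f(X)-\langle A,P\rangle=\langle G,XX^T-P\rangle\quad(P\in\mathcal P). \tag{4}
$$

A *projection* of $Y\in\mathbb R^{n\times p}$ is any feasible $X_0$ nearest to $Y$ in the Frobenius norm. By the Lagrange condition, there is a vector $\theta$ with

$$
Y=\Big(I+\sum_i\theta_iB_i\Big)X_0. \tag{5}
$$

*Property 1* (cf. [4, 5]). Suppose that (1) is regular and its matrices are block diagonal, with common blocks of order at most $p$. Then every equilibrium either has value $f^*$ or has a tangent direction of negative curvature. In particular, every local minimizer is global.

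*Proof.* Let $GX=0$. If $G\succeq0$, then (4) gives $f(X)=f^*$. Otherwise, $G$ has an eigenvector $x$ with a negative eigenvalue, supported in one block. Since $x^TX=0$, the rows of $X$ in this block are dependent, so they are orthogonal to some unit vector $y\in\mathbb R^p$. The direction $V=xy^T$ is tangent, and $\langle V,GV\rangle<0$. $\square$

*Remark 2.* For comparison, we recall the argument for commuting data [6, 7]. Let the problem be $R$-scaled and diagonal, with $X_0X_0^T\succeq\delta^2I$. Let $\pi_i$ and $\pi_i^*$ be the diagonal entries of $XX^T$ and of a minimizer in $\mathcal P$. By (4), the nonnegative function $\sum_i[\pi_i-\pi_i^*+\pi_i^*\log(\pi_i^*/\pi_i)]$ has derivative $-2(f-f^*)$. Hence

$$
f(X(t))-f^*\le \frac{R^2(1+2\log(R/\delta))}{2t}.
$$

The problem constructed next is diagonal except for three blocks of order two.

## 3. A Slow Problem with Seven Constraints

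In Sections 3 and 4, $n$ is large and $p\ge2$. The constants $C,c>0$ and those in $O(\cdot)$ are absolute. The symbol $o(1)$ refers to $n\to\infty$, uniformly in $p$ and $t\in[0,T]$. We set

$$
N=n-7,\qquad K=n^{3/10},\qquad \varepsilon=\frac{\log^2n}{N},\qquad T=\exp(n^{1/4}),
$$

so that $\varepsilon K^3=o(1)$ and $\log(1+T)=o(K)$.

Name the rows of $X$ as follows:

$$
10e_1,\ y_1,\quad e_2,\ y_2,\quad e_3,\ y_3,\quad z,\quad \xi_1,\dots,\xi_N.
$$

Define

$$
b_k=\langle e_k,y_k\rangle,\quad v_k=\|y_k\|^2,\quad Z=2\|z\|^2,\quad q_j=\varepsilon\|\xi_j\|^2,\quad Q=\sum_jq_j.
$$

We use the orthogonal basis $\mathbf 1=(1,1,1)^T$, $\beta=(-2,1,1)^T$, $\gamma=(0,1,-1)^T$, and the vector $\alpha=\gamma-8\beta=(16,-7,-9)^T$. With numbers $\ell_j\ge0$ and $w_j$ to be chosen in Lemma 3, the problem is

$$
\begin{aligned}
\min\quad&\alpha^Tv+\sum_j\ell_j\|\xi_j\|^2\\
\text{s.t.}\quad&\|e_k\|^2=1\quad(k=1,2,3),\qquad \beta^Tv=2\gamma^Tb,\qquad\beta^Tb=0,\\
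&\sum_jw_jq_j=2\cdot\mathbf 1^Tb,\qquad \mathbf 1^Tv+Q+Z=600.
\end{aligned}\tag{6}
$$

It has the form (1), with blocks of order at most two. The sum of the first three constraints and the last one defines an ellipsoid, on which $\|X\|_F^2\le C/\varepsilon$. The choice $b=0$, $v=(200,0,400)^T$, $z=0$, $\xi_j=0$ is feasible, so

$$
f^*\le-400. \tag{7}
$$

At a feasible point, put $s_k=v_k-b_k^2\ge0$ and $S=s_1+s_2+s_3$. Since $\beta^Tb=0$, we may write $b=u\mathbf 1+d\gamma$. Then

$$
(d-1)^2+\tfrac12\beta^Ts=1,\qquad 6u=\sum_jw_jq_j,\qquad \mathbf 1^Tv=3u^2+2d^2+S. \tag{8}
$$

Rename the multipliers, up to signs and constant factors, as $a_1,a_2,a_3,\sigma,\mu,\nu,\tau$, so that

$$
\langle G,XX^T\rangle=\sum_k\big(a_k\|e_k\|^2-2h_kb_k+g_kv_k\big)+\tau Z+\sum_j(\ell_j+\varepsilon\nu w_j+\varepsilon\tau)\|\xi_j\|^2,
$$

where

$$
g=\gamma+(\sigma-8)\beta+\tau\mathbf 1,\qquad h=\sigma\gamma+\mu\beta+\nu\mathbf 1. \tag{9}
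$$

With $(\kappa_1,\kappa_2,\kappa_3)=(1/100,1,1)$, the flow gives $\dot e_k=-\kappa_k(a_ke_k-h_ky_k)$ and $\dot y_k=h_ke_k-g_ky_k$. The constraint $\|e_k\|=1$ forces $a_k=h_kb_k$. Consequently,

$$
\begin{aligned}
\dot b_k&=h_k-g_kb_k+\kappa_kh_ks_k,&\qquad \dot s_k&=-2(g_k+\kappa_kh_kb_k)s_k,\\
\dot Z&=-4\tau Z,&\dot q_j&=-2(\ell_j+\varepsilon\nu w_j+\varepsilon\tau)q_j.
\end{aligned}\tag{10}
$$

To see the mechanism, disregard the rows $\xi_j$ for a moment. The points with $s=0$ and $d=0$ are then equilibria, with $\sigma=u$, $\tau=0$, and $h=ug$. Near them, $\dot s_k\approx-2r_k(u)s_k$, where

$$
r_1(u)=(16-2u)\Big(1+\frac{u^2}{100}\Big),\quad r_2(u)=(u-7)(1+u^2),\quad r_3(u)=(u-9)(1+u^2).
$$

For every $u$, at least one of these rates is negative. However, for $u=6(1-\cos\phi)$, the means of $u,u^2,u^3$ over a period are $6,54,540$. The means of $r_1,r_2,r_3$ are therefore $1.84,\ 161,\ 51$, all positive.

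Accordingly, let

$$
U(t)=6\big(1-\cos(\omega\log(1+t))\big).
$$

Each $r_k(U(t))$ is its mean plus a fixed combination of $\cos(l\omega\log(1+t))$, $l=1,2,3$. The integral of such a cosine over $[0,t]$ is the real part of $((1+t)^{1+il\omega}-1)/(1+il\omega)$, whose modulus is at most $(2+t)/\omega$. We can thus fix an absolute constant $\omega$ such that

$$
\int_0^tr_k(U(t'))\,dt'\ge\tfrac32t-1\qquad(t\ge0,\ k=1,2,3). \tag{11}
$$

The rows $\xi_j$ will make $u$ follow $U$ until time $T$.

**Lemma 3.** *There are numbers $0\le\ell_1\le\dots\le\ell_N\le\log(2N)$ and $|w_j|\le CK$, with $\sum_jw_j=0$, such that for $0\le t\le T$,*

$$
\frac1N\sum_j\ell_j\le\frac1{2K},\qquad
\frac1N\sum_j(1-e^{-2\ell_jt})\le\frac{\log(1+t)}K,\qquad
\frac1N\sum_jw_je^{-2\ell_jt}=6U(t)+o(1).
$$

*Proof.* Let $\chi$ have the gamma density $x^{1/K-1}e^{-x}/\Gamma(1/K)$, and set

$$
w(x)=36\left(1-\operatorname{Re}\frac{\Gamma(1/K)\,x^{i\omega}}{\Gamma(1/K+i\omega)}\right).
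$$

Since $\Gamma(1/K)\le K$ and $\Gamma(i\omega)\ne0$, we have $|w|\le CK$. Euler's integral gives

$$
\mathbb E\chi=\frac1K,\qquad \mathbb Ee^{-t\chi}=(1+t)^{-1/K},\qquad \mathbb E[w(\chi)e^{-t\chi}]=6(1+t)^{-1/K}U(t).
$$

Divide $[0,\infty)$ into consecutive intervals $I_j=[\chi_j,\chi_{j+1})$ of probability $1/N$. Put $\ell_j=\chi_j/2$ and $w_j=\mathbb E[w(\chi)\mid\chi\in I_j]$. Then $\sum_jw_j=0$ because $U(0)=0$. Markov's inequality and $\mathbb Ee^{\chi/2}\le2$ give $\ell_N\le\log(2N)$.

The two inequalities of the lemma hold because $\chi_j\le\chi$ on $I_j$. For $t>0$, replacing $e^{-t\chi}$ by $e^{-t\chi_j}$ on each $I_j$ changes $\mathbb E[w(\chi)e^{-t\chi}]$ by at most

$$
\frac{CK}N\sum_j\big(e^{-t\chi_j}-e^{-t\chi_{j+1}}\big)\le \frac{CK}N.
$$

Finally, $(1+t)^{-1/K}=1-o(1)$ on $[0,T]$. $\square$

**Lemma 4.** *At every feasible point of (6), $\|\sum_i\theta_iB_iX\|_F\ge c\sqrt\varepsilon\,\|\theta\|$. If $Z\ge1$, the right side may be replaced by $c\|\theta\|$.*

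*Proof.* Name the components of $\theta$ like the multipliers above, define $h$ by (9), and put $\tilde g=\sigma\beta+\tau\mathbf 1$. The rows of $E=\sum_i\theta_iB_iX$ are

$$
\sqrt{\kappa_k}\,(a_ke_k-h_ky_k),\qquad \tilde g_ky_k-h_ke_k,\qquad2\tau z,\qquad\varepsilon(\nu w_j+\tau)\xi_j.
$$

Inner products with $e_k$, $y_k-b_ke_k$, $z$, and $\xi_j$ show that

$$
a_k-h_kb_k,\quad \tilde g_kb_k-h_k,\quad\tilde g_ks_k,\quad\tau Z,\quad 6u\nu+\tau Q \tag{12}
$$

are all $O(\|E\|_F)$, except the last, which is $O(\|E\|_F/\sqrt\varepsilon)$. These are linear forms in $\theta$. Their coefficients depend continuously on $(b,s,Q,Z)$. This point lies in the compact set defined by $s,Q,Z\ge0$ and the fourth, fifth, and seventh constraints, which is independent of $n$ and $p$. By compactness, it suffices to show that the forms vanish together only for $\theta=0$, and that the last form is not needed when $Z\ge1$.

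Suppose that they vanish. Summing the equations $\tilde g_kb_k=h_k$, and subtracting the third from the second, we obtain

$$
\nu=\tau u,\qquad(\sigma+\tau)d=\sigma.
$$

If $Z\ge1$, then $\tau=0$ at once. In general, $\tau(6u^2+Q+Z)=0$. Assume $\tau\ne0$. Then $u=Q=Z=0$ and $\sigma+\tau\ne0$, so $s_2=s_3=0$ and $(d-1)^2=1+s_1$. If $s_1>0$, then $\tau=2\sigma$ and $d=1/3$, which contradicts this equation. Hence $s=0$, $d\in\{0,2\}$, and $\mathbf 1^Tv\le8$, contrary to the last constraint.

Therefore $\tau=0$, which gives $\sigma(d-1)=0$ and $\sigma s=0$. The first identity in (8) yields $\sigma=0$. Thus $\tilde g=0$, $h=0$, and $a_k=0$, so $\theta=0$. $\square$

We call $Y\in\mathbb R^{n\times p}$ *standard* if it has independent $N(0,1/p)$ entries or is a fixed matrix with unit rows.

**Lemma 5.** *Let $Y$ be standard. With probability $1-o(1)$, every projection of $Y/\log n$ satisfies, for all $t\in[0,T]$,*

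$$
\begin{gathered}
\mathbf 1^Tv=o(1),\qquad Q=1+o(1),\qquad\sum_j\ell_jq_j\le\frac1K,\\
\sum_jq_j(1-e^{-2\ell_jt})\le\frac{1+\log(1+t)}K,\qquad\sum_jw_jq_je^{-2\ell_jt}=6U(t)+o(1).
\end{gathered}\tag{13}
$$

*Proof.* Put $Y'=Y/\log n$. The numbers $q_j(Y')$ are independent, with mean $1/N$ and variance at most $2/N^2$. By Kolmogorov's inequality, with probability $1-o(1)$,

$$
\max_J\Big|\sum_{j\le J}\phi_j\Big(q_j-\frac1N\Big)\Big|\le n^{-2/5} \tag{14}
$$

holds at $Y'$, both for $\phi_j=1$ and for $\phi_j=w_j/K$. By Markov's inequality, we may also assume that the first seven rows of $Y'$ have norm at most $(\log n)^{-1/2}$. For any feasible $X$, these rows contribute

$$
102+\mathbf 1^Tv+\tfrac12Z+o(1)=402-\tfrac12Q+\tfrac12\mathbf 1^Tv+o(1) \tag{15}
$$

to $\|X-Y'\|_F^2$.

One feasible point is obtained by keeping the rows $\xi_j$ of $Y'$, choosing unit vectors $e_k$, setting $y_k=ue_k$ with $u=\frac16\sum_jw_jq_j=o(1)$, and solving for $\|z\|$. Its squared distance from $Y'$ is $401.5+o(1)$.

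A projection $X_0$ is at least as close. The Cauchy–Schwarz inequality then gives $\sum_j|q_j(X_0)-q_j(Y')|=O(\sqrt\varepsilon)$. Hence (14) holds at $X_0$ with right side $2n^{-2/5}$. In particular, $Q=1+o(1)$, and (15) forces $\mathbf 1^Tv=o(1)$.

The sequences $\ell_j$ and $e^{-2\ell_jt}$ are monotone in $j$. Summation by parts shows that replacing $q_j$ by $1/N$ in the three sums of (13) causes errors $O(n^{-2/5}\log n)$, $O(n^{-2/5})$, and $O(Kn^{-2/5})$, respectively. Lemma 3 completes the proof. $\square$

## 4. Lower Bound Analysis

The oscillation is resisted through the multipliers $\nu$ and $\tau$, which in turn disturb the rows $\xi_j$. We control this disturbance and the decay of $S$ together.

**Lemma 6.** *If the initial point satisfies (13), then the flow of (6) satisfies $S(t)\le CS(0)e^{-t}$ and $f(X(t))\ge-1$ on $[0,T]$.*

*Proof.* Initially, $S$ and $d$ are $o(1)$, by (8) and (13). Let $t_1\le T$ be maximal such that

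$$
S(t)\le e^{-t},\qquad\int_0^t(|\nu|+|\tau|)\,dt'\le K\qquad(0\le t\le t_1). \tag{16}
$$

All estimates below are on $[0,t_1]$.

*Step 1: the oscillation.* By (10) and (16),

$$
q_j(t)=q_j(0)e^{-2\ell_jt}\big(1+O(\varepsilon K^2)\big).
$$

Put $D=\sum_j\ell_jq_j$. Since $\varepsilon K^3=o(1)$, equations (8) and (13) give

$$
u=U+o(1),\qquad Q\le2,\qquad KD\le2,\qquad K\int_0^tD\,dt'\le1+\log(1+t). \tag{17}
$$

As $S\le1$, we have $(d-1)^2\ge1/2$, so $d<1$ by continuity. Thus $1-d=(1-\beta^Ts/2)^{1/2}$ and $|d|\le S$. Since $|u|\le13$, the last constraint gives $Z\ge88$.

*Step 2: the multipliers.* The right side of (3) is $O(1+KD)=O(1)$. By the second part of Lemma 4, all multipliers are $O(1)$. Therefore $\dot s_k=O(s_k)$ and $\dot d=O(S)$, and the equations for $\dot b_k$ become

$$
h=ug+\dot u\mathbf 1+O(S). \tag{18}
$$

Comparing the components along $\gamma$ and $\mathbf 1$ with (9), we find

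$$
\sigma=u+O(S),\qquad\nu=u\tau+\dot u+O(S). \tag{19}
$$

Differentiation of the seventh and sixth constraints gives

$$
\begin{aligned}
4\tau Z&=6u\dot u+O(S+D)+O(\varepsilon K)(|\nu|+|\tau|),\\
\dot u&=O(KD)+O(\varepsilon K^2)(|\nu|+|\tau|).
\end{aligned}
$$

Because $Z\ge88$ and $\varepsilon K^2=o(1)$, these relations and (19) imply

$$
|\dot u|+|\nu|+|\tau|\le C(KD+S).
$$

By (16) and (17),

$$
\int_0^t(|\dot u|+|\nu|+|\tau|+S)\,dt'\le C\big(1+\log(1+t)\big)=o(K). \tag{20}
$$

*Step 3: the decay of $S$.* From (9) and (17)–(19),

$$
g_k+\kappa_kh_kb_k=r_k(U)+o(1)+O(|\dot u|+|\tau|+S).
$$

We integrate the equation for $s_k$ and use (11) and (20):

$$
s_k(t)\le s_k(0)\exp\big(-3t+o(1)t+C+C\log(1+t)\big)\le C's_k(0)e^{-t},
$$

where $C'$ is absolute. Since $S(0)=o(1)$, both inequalities in (16) are strict at $t_1$ for large $n$. Hence $t_1=T$.

Finally, $v=u^2\mathbf 1+O(S)$ and $\alpha^T\mathbf 1=0$. Therefore $f\ge\alpha^Tv\ge-CS\ge-1$. $\square$

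**Theorem 7.** *For every sufficiently large $n$, there is a $C\sqrt n$-scaled problem (1) with $m=7$ such that, for every $p\ge2$:*

*(a) every local minimizer has value $f^*$, and every nonoptimal equilibrium has a tangent direction of negative curvature;*

*(b) if $Y$ is standard, then with probability $1-o(1)$ the solution of (2) from any projection of $Y$ satisfies*

$$
f(X(t))-f^*\ge1\qquad\text{for }0\le t\le\exp(n^{1/4}).
$$

*For a fixed $Y$ with unit rows, the bound in (b) holds deterministically.*

*Proof.* In (6), multiply the right sides $c_i$ by $\log^2n$. This multiplies feasible points and trajectories by $\log n$, and carries projections of $Y/\log n$ to projections of $Y$. Divide the constraints by an absolute constant so that $\|B_i\|\le1$. Divide $A$ by its norm, which lies in $[16,\log(2N)]$; this only slows the flow.

By Lemma 4 and the bound $\|X\|_F^2\le C/\varepsilon$ for (6), the new problem is $C\sqrt n$-scaled. Property 1 gives (a). By (7) and Lemmas 5 and 6, the error on $[0,T]$ is at least $399\log^2n/\log(2N)\ge1$. $\square$

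## 5. Global Convergence Analysis

We return to the general problem (1). From now on, $C_m$ denotes constants depending only on $m$.

We use quantifier elimination in the following form [20, Chapter 11]. Suppose that a first-order formula over $\mathbb R$ involves $k$ variables in total and $s$ polynomials of degree at most $d\ge2$. Then the set it defines is described by the signs of at most $(sd)^{C(k)}$ polynomials of degree at most $(sd)^{C(k)}$. These bounds do not depend on the coefficients.

Call a set *simple* if it lies in a space of dimension at most $C_m$ and is described by the signs of $n^{C_m}$ polynomials of degree at most $n^{C_m}$. A number of first-order operations that depends only on $m$ preserves simplicity. This has two consequences.

(i) A simple subset of $\mathbb R\times\mathbb R^k$ with nonempty fibers over an interval contains the simple graph of a function on that interval. Indeed, choose the coordinates successively, taking the midpoint of the first connected component of the available values. If that component is a half-line, take its point at distance one from the endpoint; if it is $\mathbb R$, take zero.

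(ii) Suppose that a real function on an interval has a simple graph and modulus at most $R$. Then it is piecewise $C^1$, and the integral of the modulus of its derivative is at most $Rn^{C_m}$. Indeed, consider the points that have no neighborhood on which the function is $C^1$ with derivative everywhere positive, everywhere negative, or everywhere zero. They form a finite simple set, so there are at most $n^{C_m}$ of them. Between them the function is monotone.

**Theorem 8.** *Let (1) be regular, with $\operatorname{tr}P\le R^2$ on $\mathcal P$. For every $p\ge1$, every solution of (2) satisfies*

$$
\int_0^\infty\|\dot X\|_F\,dt\le Rn^{C_m}.
$$

*Proof.* Assume that the solution is nonconstant, and let $\Omega=(f^*,\max_{\mathcal P}\langle A,P\rangle)$. For $F\in\Omega$, define $\varphi(F)\ge0$ by

$$
\varphi(F)^2=\inf\big\{\langle G(\lambda)^2,P\rangle:\ \lambda\in\mathbb R^m,\ P\in\mathcal P,\ \langle A,P\rangle=F\big\}. \tag{21}
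$$

Along the solution, $\|\dot X\|_F\ge\varphi(f(X))$. By (4), its length is at most $\int_\Omega dF/(2\varphi(F))$.

We first reduce (21) to a bounded number of variables. By (5), a projection of the identity is nonsingular, so $\mathcal P$ contains a positive definite matrix. Convex combinations with a minimizer or a maximizer give such a matrix at every level $F\in\Omega$. Positive definite matrices are then dense in that level, and we may require $P\succ0$ in (21).

Put $B_0=A$, and let $\mathcal L$ be the span of $I$, the $B_i$, and the $B_iB_j+B_jB_i$, where $0\le i,j\le m$. Its dimension is at most $(m+2)(m+3)/2$. For $P\succ0$, maximize the determinant on the compact set $\{P'\succeq0:P'-P\perp\mathcal L\}$. By the optimality condition, the maximizer is $H^{-1}$ for some positive definite $H\in\mathcal L$. Replacing $P$ by $H^{-1}$ changes none of the inner products in (21). It therefore suffices to consider

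$$
\mathcal S=\big\{(F,H,\lambda):\ H\in\mathcal L,\ H\succ0,\ H^{-1}\in\mathcal P,\ \langle A,H^{-1}\rangle=F\big\}.
$$

Sylvester's criterion and Cramer's rule show that $\mathcal S$ is simple, and so is the graph of $\psi=\langle G(\lambda)^2,H^{-1}\rangle$ on it.

Fix $\eta>0$. The subset of $\mathcal S$ on which $\psi\le\varphi(F)^2+\eta$ is simple and has nonempty fibers over $\Omega$. By (i), it contains a simple graph $F\mapsto(H(F),\lambda(F))$.

Let $L(F)$ be the Cholesky factor of $H(F)^{-1}$. Each nonzero entry of $L$ is a minor of $H^{-1}$ divided by the square root of a product of two leading principal minors. These minors are rational functions of degree at most $n^2$ in the coordinates of $H$. Hence each entry of $L$ has a simple graph. Since $\|L\|_F\le R$, fact (ii) gives

$$
\int_\Omega\|L'(F)\|_F\,dF\le Rn^{C_m},
$$

independently of $\eta$. Now $L(F)$ is feasible and $f(L(F))=F$. Except at finitely many levels, differentiation gives

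$$
1=2\langle G(\lambda(F))L,L'\rangle\le2\sqrt{\varphi(F)^2+\eta}\;\|L'\|_F.
$$

Divide by the square root, integrate over $\Omega$, and let $\eta\to0$ to finish the proof. $\square$

In particular, every trajectory of the generalized eigenvalue flow in [1] has length at most $n^{C}\|B^{-1}\|^{1/2}$, whatever the spectrum of the pencil.

**Theorem 9.** *Let (1) be $R$-scaled, let $X_0$ be feasible with $X_0X_0^T\succeq\delta^2I$ for some $\delta>0$, and let $0<\mathrm{TOL}\le1$. Then $f(X(t))-f^*\le\mathrm{TOL}$ whenever*

$$
t\ge\exp\big((nR/\mathrm{TOL})^{C_m}\big)\log(2R/\delta).
$$

*Proof.* By (3), $\sum_i\lambda_iB_iX$ is an orthogonal projection of $AX$. Hence $\|\lambda\|\le R^2$ and $\|G\|\le M:=1+\sqrt mR^2$. Differentiating $\langle B_iX,GX\rangle=0$ gives $\|\dot G\|\le2mMR^3\|\dot X\|_F$.

Put $\zeta=\mathrm{TOL}/(4R^2)$ and $\Delta=4R^4/\mathrm{TOL}^2$. Suppose that the error exceeds $\mathrm{TOL}$ at time $t_*$. By Theorem 8, there is a partition $0=t_0<\dots<t_J=t_*$ with

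$$
J\le(nR/\mathrm{TOL})^{C_m},\qquad\int_{t_i}^{t_{i+1}}\|\dot G\|\,dt\le\zeta.
$$

Consider an interval with $t_{i+1}>t_i+\Delta$. By (4), $\int_0^\infty\|GX\|_F^2\,dt\le R^2$. So there is $t'\in[t_i,t_i+\Delta]$ at which $\|GX\|_F\le\mathrm{TOL}/(2R)$. For a minimizer $P^*\in\mathcal P$, equation (4) then gives $\langle G(t'),P^*\rangle\le-\mathrm{TOL}/2$. Thus $G(t')$ has a unit eigenvector $x$ with eigenvalue at most $-2\zeta$.

The $n$th singular value of $X(t')$ is at least $\delta e^{-Mt'}$. Hence $x=X(t')w$ for some $w$ with $\|w\|\le e^{Mt'}/\delta$. The vector $y(t)=X(t)w$ solves $\dot y=-Gy$. Its Rayleigh quotient $\rho=y^TGy/\|y\|^2$ satisfies

$$
\dot\rho=\frac{y^T\dot Gy}{\|y\|^2}-2\left(\frac{\|Gy\|^2}{\|y\|^2}-\rho^2\right)\le\|\dot G\|.
$$

Therefore $\frac{d}{dt}\log\|y\|=-\rho\ge\zeta$ on $[t',t_{i+1}]$. Since $\|y\|\le R\|w\|$, it follows that

$$
t_{i+1}\le\Big(1+\frac M\zeta\Big)(t_i+\Delta)+\frac{\log(R/\delta)}\zeta.
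$$

This also holds when $t_{i+1}\le t_i+\Delta$. Iterating, we obtain

$$
t_*\le J\Big(1+\frac M\zeta\Big)^J\Big(\Delta+\frac{\log(R/\delta)}\zeta\Big),
$$

which is below the stated bound after $C_m$ is enlarged. $\square$

**Corollary 10.** *Fix $m\ge7$. Let $T_m(n)$ be the supremum of the first time at which $f(X(t))-f^*\le1/2$, over all $n$-scaled problems with $p=n$ and all projections $X_0$ of the identity. For all sufficiently large $n$,*

$$
\exp(n^{1/5})\le T_m(n)\le\exp(n^{C_m}).
$$

*Proof.* For the lower bound, apply Theorem 7 in dimension $n-m+7$. Append $m-7$ rows, each with zero cost and its own constraint of unit length.

For the upper bound, the vector in (5) satisfies $\|\theta\|\le n\|I-X_0\|_F\le2n^2$. Hence $\|X_0^{-1}\|\le1+2\sqrt m\,n^2$, and Theorem 9 applies. $\square$

*Remark 11.* For Gaussian $Y$ and any $p\ge2$, the slow trajectories of Theorem 7 almost surely do satisfy $f(X(t))\to f^*$. By (5), every block of rows of $X_0$ has full row rank. Replace $X_0$ by a nonsingular block diagonal matrix with the same Gram matrix in each block. This changes neither the multipliers nor the objective values along the flow, and Theorem 9 applies.

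*Remark 12.* After a congruence and a change of time scale, the "first ansatz" of [13] is (2) with $A=I$, written for $P=XX^T$. After normalization, every regular problem is $R$-scaled for some $R$. Theorem 9 thus proves the convergence to the optimal value conjectured there, in the case of regular problems and feasible positive definite starts. Qualitative results of this kind for related overparameterized flows appear in [21].

## 6. Conclusions

The absence of spurious minimizers, which justifies continuous eigenvalue methods, does not make the flow efficient even when the number of multipliers is fixed. Seven constraints and three nondiagonal blocks of order two already delay a well-scaled problem for exponential time. For a fixed number of constraints, polynomial scaling, and well-conditioned starts of full row rank, the polynomial length of trajectories shows that the time is at most exponential.

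The lower bound is asymptotic. It uses specially structured real data, some of which are exponentially small, so it does not describe generic problems. The results concern the continuous flow and not its discretizations. The exact power of $n$ in the exponent, and the least number of constraints that permits exponential time, remain open.
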